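# Near-optimal global complexity of Newton-type methods under semi-strong self-concordance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanzely (2023) proves that a damped Newton method converges at the rate $\mathcal O(LD^3/k^2)$ on $L$-semi-strongly self-concordant functions. Here $D$ bounds the local-norm distance to the minimizer throughout the run. This guarantees that the region of quadratic convergence is reached after $\mathcal O((LD)^{3/2})$ steps. Under the same assumption, we give an affine-invariant method that reaches it after $\tilde{\mathcal O}((LD_0)^{3/4})$ steps, where $D_0\le D$ is the distance at the starting point alone. Until then it converges as $\mathcal O(LD_0^3/k^2)$. We also prove that both exponents, $3/4$ and $2$, are optimal among deterministic methods that are invariant under orthogonal changes of variables.

## 1 Introduction

Newton's method does not depend on the choice of basis, so it is natural to analyze it under assumptions with the same property. The classical one is self-concordance (Nesterov and Nemirovski, 1994). The faster global theory of cubic regularization (Nesterov and Polyak, 2006) instead assumes a Lipschitz Hessian in a fixed Euclidean norm.

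### 1.1 Global guarantees in local norms

Hanzely et al. (2022) connected the two theories through *semi-strong self-concordance*, a Lipschitz condition on the Hessian in its own norm. Their method AICN is the subject of Chapter 5 of the thesis of Hanzely (2023). Its main guarantee is
$$f(x^k)-f^*=\mathcal O(LD^3/k^2),$$
where $D$ bounds $\|x-x^*\|_x$ over the iterates, or over the initial level set. Quadratic convergence starts once the gap is of order $L^{-2}$, so the theorem bounds the global phase by $\mathcal O((LD)^{3/2})$ steps.

### 1.2 Towards the optimal complexity

Hanzely et al. (2024) obtained rates up to $\mathcal O(k^{-3})$, but under assumptions on the third derivative and on the change of the Hessian between iterates. Under semi-strong self-concordance their rate is still $\mathcal O(k^{-2})$, as is that of the weak-learner extension of Zozoulenko et al. (2026).

For self-concordant functions, Dvurechensky and Nesterov (2024) showed that path-following completes the global phase in $\tilde{\mathcal O}(\sqrt\Delta)$ steps, where $\Delta=L^2(f(x^0)-f^*)$. In our class $\Delta$ can be of order $(LD_0)^3$, which again gives the exponent $3/2$.

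In a fixed Euclidean norm, acceleration gives the rates $k^{-3}$ (Nesterov, 2008; Doikov, 2026) and $k^{-7/2}$ (Monteiro and Svaiter, 2013). The latter is optimal (Arjevani et al., 2019). The strongly convex instance of Arjevani et al. belongs to our class and yields the lower bound $\Omega((LD_0)^{2/7}+\log\log\frac1{L^2\varepsilon})$. We show that the correct exponent, between $2/7$ and $3/2$, is $3/4$.

## 2 Contributions

- **Shorter global phase:** We reduce $\mathcal O((LD)^{3/2})$ to $\tilde{\mathcal O}((LD_0)^{3/4})$ with no new assumption (Theorem 1).
- **No level sets:** Our guarantees involve only $D_0$. The level-set constant can be much larger. For $f''(x)=1+|x|$ and $x^0=0$ it is of order $D_0^{3/2}$.
- **Matching lower bounds:** No invariant method improves the exponent $3/4$, or the rate $k^{-2}$ before that point (Theorem 2). In particular, the accelerated Euclidean rates do not carry over to local norms.
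- **Optimality of path-following:** The exponent in $\sqrt\Delta$ is optimal for invariant methods. This also applies to the larger class of self-concordant functions.

**Table 1.** Length of the global phase. In the last row, $\delta>0$ is arbitrary.

| Result | In terms of distance | In terms of gap |
|---|---|---|
| Damped Newton (Nesterov and Nemirovski, 1994) | $\mathcal O((LD_0)^3)$ | $\mathcal O(\Delta)$ |
| AICN (Hanzely, 2023) | $\mathcal O((LD)^{3/2})$ | – |
| Path-following (Dvurechensky and Nesterov, 2024) | $\tilde{\mathcal O}((LD_0)^{3/2})$ | $\tilde{\mathcal O}(\Delta^{1/2})$ |
| **Theorem 1** | $\tilde{\mathcal O}((LD_0)^{3/4})$ | – |
| Lower bound (Arjevani et al., 2019) | $\Omega((LD_0)^{2/7})$ | – |
| **Theorem 2** (invariant methods) | $\Omega((LD_0)^{3/4-\delta})$ | $\Omega(\Delta^{1/2-\delta})$ |

Section 3 presents the algorithm, Section 4 its guarantees and Section 5 the lower bounds. All proofs are in the appendices.

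### 2.1 Problem and notation

We minimize a function $f\in C^2(\mathbb R^d)$ with positive definite Hessian, minimizer $x^*$ and optimal value $f^*$. Write
$$\|u\|_x^2=\langle\nabla^2f(x)u,u\rangle,\qquad \|g\|_x^{*2}=\langle g,\nabla^2f(x)^{-1}g\rangle,\qquad D_0=\|x^0-x^*\|_{x^0}.$$

**Definition 1** (Hanzely et al., 2022). The function $f$ is *$L$-semi-strongly self-concordant* if, for all $x,y$,
$$(1-L\|y-x\|_x)\nabla^2f(x)\preceq\nabla^2f(y)\preceq(1+L\|y-x\|_x)\nabla^2f(x).\tag{1}$$

Integrating (1) along a segment gives
$$\|\nabla f(x+u)-\nabla f(x)-\nabla^2f(x)u\|_x^*\le\tfrac L2\|u\|_x^2,\tag{2}$$
$$\big|f(x+u)-f(x)-\langle\nabla f(x),u\rangle-\tfrac12\|u\|_x^2\big|\le\tfrac L6\|u\|_x^3.\tag{3}$$
Multiplying $f$ by $\gamma>0$ divides $L$ by $\sqrt\gamma$ and multiplies local distances by $\sqrt\gamma$.

## 3 Algorithm

By (1), the single Hessian $\nabla^2f(x^0)$ controls the curvature on every ball around $x^0$. Nesterov's (1983) accelerated method in this frozen metric therefore already attains the rate of AICN. We use it until the gap is small enough for path-following to finish.

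Both components are known. Algorithm 1 is the scheme of Dvurechensky and Nesterov (2024) with different constants. Reusing one Hessian for many steps appears, for example, in Carmon et al. (2020b) and Doikov et al. (2023).

> **Algorithm 1: Path-following from $y$**
>
> Set $c=\nabla f(y)$, $t_0=1$, $z^0=y$. For $j=0,1,\dots$:
> 1. $t_{j+1}=\max\{0,\ t_j-1/(4L\|c\|^*_{z^j})\}$.
> 2. $z^{j+1}=z^j-\nabla^2f(z^j)^{-1}(\nabla f(z^j)-t_{j+1}c)$.

> **Algorithm 2: Frozen acceleration with a Newton finish**
>
> Set $\mathbf H=\nabla^2f(x^0)$, $A_0=0$, $v^0=x^0$. Let $r_0\ge0$ solve $r_0+\frac L2r_0^2=\|\nabla f(x^0)\|_{x^0}^*$. For $k=0,1,\dots$:
> 1. Put $\beta_k=2+2Lr_k$, let $a_k>0$ solve $\beta_ka_k^2=A_k+a_k$, and put $A_{k+1}=A_k+a_k$.
> 2. $y^k=(A_kx^k+a_kv^k)/A_{k+1}$.
> 3. $x^{k+1}=y^k-\beta_k^{-1}\mathbf H^{-1}\nabla f(y^k)$ and $v^{k+1}=v^k-a_k\mathbf H^{-1}\nabla f(y^k)$.
> 4. $r_{k+1}=\max\{r_k,\|v^{k+1}-x^0\|_{x^0}\}$.
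> 5. If $k+1$ is a power of two, try $k+1$ steps of Algorithm 1 from $x^{k+1}$. If $t$ reaches $0$, leave the loop and continue that run.

Algorithm 2 is affine-invariant and its only parameter is $L$. Each step costs one gradient, at most one Hessian and a constant number of linear solves.

## 4 Convergence results

We first treat the two components separately.

**Lemma 1** (Frozen phase). *Under (1), the main loop of Algorithm 2 satisfies $f(x^k)-f^*\le4(1+2LD_0)D_0^2/k^2$.*

**Lemma 2** (Newton phase). *Assume (1) and let $\Delta_y=L^2(f(y)-f^*)$. Algorithm 1 reaches $t=0$ within $2+\mathcal O(\sqrt{\Delta_y\log(2+\Delta_y)})$ steps. After $i$ further steps, the gap is at most $L^{-2}16^{-2^{i+1}}$.*

Balancing the two phases gives the upper bound.

**Theorem 1.** *Let $f$ be $L$-semi-strongly self-concordant, $LD_0\ge1$ and $0<\varepsilon\le LD_0^3$. Algorithm 2 produces a point with gap at most $\varepsilon$ within*
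$$\mathcal O\left(\min\left\{\sqrt{\frac{LD_0^3}{\varepsilon}},\ \ (LD_0)^{3/4}\log^{1/4}(2LD_0)+\log\log\Big(4+\frac1{L^2\varepsilon}\Big)\right\}\right)\tag{4}$$
*steps, counting all trial steps.*

The proof uses $D_0$ only as an upper bound on the distance. If $LD_0<1$, we may replace $D_0$ by $1/L$, and only the doubly logarithmic term remains.

## 5 Lower complexity bounds

A *method* is a deterministic rule that chooses $x^{k+1}$ from the points $x^0,\dots,x^k$ and the values and derivatives of $f$ there. Every queried point counts as an iterate. The method may know the parameters of the class.

**Definition 2.** A method is *invariant* if, for every orthogonal matrix $\mathbf U$, its run on $f(\mathbf U\,\cdot)$ from $\mathbf U^\top x^0$ produces the points $\mathbf U^\top x^k$.

This covers all deterministic affine-invariant methods, including AICN and Algorithm 2. It also covers the Euclidean regularized Newton methods and their accelerations.

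**Theorem 2.** *For every $\delta\in(0,\frac12)$ there is $c_\delta>0$ such that the following hold for all $L,D_0,\Delta>0$.*

*(i) If $1\le k\le c_\delta(LD_0)^{3/4-\delta}$, there are an $L$-semi-strongly self-concordant $f$ and a point $x^0$ with $\|x^0-x^*\|_{x^0}\le D_0$ on which every invariant method has*
$$\min_{j\le k}f(x^j)-f^*\ge c_\delta\,LD_0^3/k^{2+\delta}.$$

*(ii) If $1\le k\le c_\delta\Delta^{1/2-\delta}$, there are an $L$-semi-strongly self-concordant $f$ and a point $x^0$ with $L^2(f(x^0)-f^*)\le\Delta$ on which every invariant method has*
$$\min_{j\le k}L^2(f(x^j)-f^*)\ge c_\delta\,\Delta/k^\delta.$$

By (i), reaching accuracy $\varepsilon$ takes $\Omega\big(\min\{\sqrt{LD_0^3/\varepsilon},(LD_0)^{3/4}\}^{1-2\delta}\big)$ queries. The doubly logarithmic term is necessary by Arjevani et al. (2019). So (4) is optimal up to an arbitrarily small change in the exponents.

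Theorem 2 follows from one family of functions of $x=(x_{-1},x_0,\dots,x_N)$. Let $U_n=\{x:|x_j|<\frac12\text{ for all }j\ge n\}$.

**Proposition 1.** *There is an absolute constant $c$ with the following property. Let $h\ge1$ and $M\ge M_0(h)$ be integers, $N=M^h$, $P=M^c$ and $\beta\in(0,1]$. There are $F\in C^3(\mathbb R^{N+2})$ and a point $\bar x$ on the $x_{-1}$-axis such that:*

*(a) $F$ is semi-strongly self-concordant with constant $P\max\{1,\beta^{-3/2}N^{-1/2}\}$;*

*(b) on $U_n$, $n\ge0$, the function $F$ is even in each $x_j$ with $j>n$;*

*(c) $F(x)-F^*\ge N^2$ whenever $x_N=0$;*

*(d) $\|\bar x-x^*\|_{\bar x}\le P\beta^{1/2}N^{3/2}$ and $F(0)-F^*\le PN^2$.*

Property (b) says that each query reveals one new coordinate, as in the zero-chains of Carmon et al. (2020a). We obtain it from a smoothed maximum that favors earlier pieces, an idea of Nemirovski and Yudin (1983) and Guzmán and Nemirovski (2015).

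The difficulty is to make this compatible with (1) at all distances. To do so, we nest the maxima along a tree of depth $h$, so that the Hessian can grow by a factor of $M^\ell$ only over a distance of about $M^\ell$. We then add two small terms that supply the missing curvature without revealing further coordinates.

## 6 Limitations

Theorem 2 does not cover randomized methods or methods tied to a particular basis, and its instances have dimension of order $k$. It proves optimality in terms of $D_0$ and $\Delta$. The best exponent in terms of the larger level-set constant remains open. We also do not know whether (4) can be attained by a stepsize rule for the plain Newton direction.

## Appendix A. Proofs for Section 4

### A.1 Proof of Lemma 1

All norms are taken at $x^0$. Let $g=\nabla f(y^k)$. Since $x^{k+1}=(A_kx^k+a_kv^{k+1})/A_{k+1}$, the point $y^k$ lies in the convex hull of $v^0,\dots,v^k$. Hence $\|y^k-x^0\|\le r_k$.

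By (2) and the choice of $r_0$, we have $\|g\|^*\le2r_k+Lr_k^2\le\beta_kr_k$. So the segment $[y^k,x^{k+1}]$ stays within $2r_k$ of $x^0$, where (1) gives $\nabla^2f\preceq\beta_k\mathbf H$. Therefore
$$f(x^{k+1})\le f(y^k)-\|g\|^{*2}/(2\beta_k).$$
Convexity and the update of $v^k$ give
$$A_{k+1}f(y^k)\le A_kf(x^k)+a_kf^*+a_k\langle g,v^k-x^*\rangle,$$
$$\tfrac12\|v^{k+1}-x^*\|^2=\tfrac12\|v^k-x^*\|^2-a_k\langle g,v^k-x^*\rangle+\tfrac12a_k^2\|g\|^{*2}.$$
As $a_k^2=A_{k+1}/\beta_k$, the quantity $A_k(f(x^k)-f^*)+\frac12\|v^k-x^*\|^2$ is nonincreasing, and so is at most $D_0^2/2$.

Inequality (2) with $x=x^0$ and $u=x^*-x^0$ shows that $r_0\le D_0$. Thus $r_k\le2D_0$ and $\beta_k\le2+4LD_0$. Finally, $\sqrt{A_{k+1}}-\sqrt{A_k}\ge1/(2\sqrt{\beta_k})$, so $A_k\ge k^2/(8+16LD_0)$. ∎

### A.2 Proof of Lemma 2

Rescale so that $L=1$. The first two steps follow Dvurechensky and Nesterov (2024).

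*Centering.* Let $e_j=\nabla f(z^j)-t_jc$, $u=z^{j+1}-z^j$ and $r=\|u\|_{z^j}$. If $\|e_j\|_{z^j}^*\le\frac1{16}$, then $r\le\frac5{16}$, and (1), (2) give
$$\|e_{j+1}\|^*_{z^{j+1}}\le\frac{r^2}{2\sqrt{1-r}}\le\min\{\tfrac1{16},r^2\}.$$
As $e_0=0$, this holds for all $j$. Once $t_j=0$, we have $r=\|\nabla f(z^j)\|^*_{z^j}$, so this norm decreases quadratically. By (3), $f(z^j+v)\ge f(z^j)-r\|v\|_{z^j}+\frac13\|v\|_{z^j}^2$ for $\|v\|_{z^j}\le1$. With convexity, this gives $f(z^j)-f^*\le r^2$ and proves the second claim.

*Progress.* Suppose $t_{n+1}>0$. For $j\le n$ put $\hat c=c/\|c\|^*_{z^j}$ and $\theta_j=t_j\|c\|^*_{z^j}>\frac14$. Then $u=-\nabla^2f(z^j)^{-1}(e_j+\hat c/4)$, so $r\ge-\langle\hat c,u\rangle\ge\frac3{16}$. By (3),
$$f(z^j)-f(z^{j+1})\ge\tfrac3{16}(\theta_j-\tfrac14)+\tfrac12r^2-\tfrac16r^3\ge\tfrac3{64}\theta_j.$$
Since $t_{j+1}=t_j(1-\frac1{4\theta_j})$, the Cauchy–Schwarz inequality gives
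$$\log\frac1{t_n}\ge\sum_{j<n}\frac1{4\theta_j}\ge\frac{3n^2}{256\Delta_y}.$$

*Termination.* Let $\lambda=\|c\|_y^*$. Applying (3) to a unit step along the Newton direction gives $\lambda\le\Delta_y+1$.

Take $\|v\|_y=1$ and put $\eta=\|v\|^2_{y+sv}$. Inequality (1), based at $y+sv$, gives $1\le\eta(1+s\sqrt\eta)$, so $\eta\ge\frac12(1+s)^{-2/3}$. Hence
$$f(y+sv)\ge f(y)-\lambda s+\tfrac14s^2(1+s)^{-2/3}.$$
As $f(z^{n+1})\le f(y)$, it follows that $\|z^{n+1}-y\|_y\le1+(7\lambda)^3$. Each step has $-\langle c,u\rangle\ge\frac3{16}\|c\|_{z^j}^*$, so
$$\frac3{64t_n}\le\frac3{16}\|c\|_{z^n}^*\le\langle c,y-z^{n+1}\rangle\le\lambda\big(1+(7\lambda)^3\big).$$
Thus $\log(1/t_n)=\mathcal O(\log(2+\Delta_y))$, which bounds $n$. ∎

### A.3 Proof of Theorem 1

Computing $x^k$ and all trials up to it takes at most $3k$ steps. By Lemma 1, $L^2(f(x^k)-f^*)\le12(LD_0)^3/k^2$. By Lemma 2, the trial from $x^k$ succeeds once
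$$k\ge2+\mathcal O\big((LD_0)^{3/2}\log^{1/2}(2LD_0)/k\big).$$
Adding the quadratically convergent steps gives the second bound in (4).

For the first bound, take $k=\lceil\sqrt{12LD_0^3/\varepsilon}\rceil$. Either $x^k$ is computed and has gap at most $\varepsilon$, or an earlier trial succeeded. In the latter case $\mathcal O(\log\log(4+\frac1{L^2\varepsilon}))$ further steps suffice. This is $\mathcal O(k)$ because $LD_0\ge1$. ∎

## Appendix B. Proofs for Section 5

### B.1 Proof of Theorem 2

Choose $h\ge4c/\delta$, so that $P^4\le N^\delta$. Take the least $M\ge M_0(h)$ with $N=M^h\ge k$. Then $N=\mathcal O_\delta(k)$.

Run an invariant method on a positive multiple of $F$, starting on the $x_{-1}$-axis. We claim that $x^n_j=0$ for all $j\ge n$. Suppose this holds up to step $n$, so that $x^0,\dots,x^n\in U_n$. Let $\mathbf U$ flip the sign of one coordinate $j>n$. By (b), the runs on $F$ and $F(\mathbf U\,\cdot)$ receive the same answers, so $x^{n+1}=\mathbf U^\top x^{n+1}$. This proves the claim. Hence (c) applies to $x^0,\dots,x^N$.

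(i) For small $c_\delta$ we have $LD_0\ge P^2N^{4/3}$, so $\beta=P^2N/(LD_0)$ is at most $N^{-1/3}$. Put $L_F=P\beta^{-3/2}N^{-1/2}$ and $D_F=P\beta^{1/2}N^{3/2}$. Then $L_FD_F=LD_0$. So $f=(D_0/D_F)^2F$ has constant $L$, and its distance from $x^0=\bar x$ is at most $D_0$. The gap is at least
$$\frac{N^2D_0^2}{D_F^2}=\frac{N^2LD_0^3}{L_FD_F^3}=\frac{LD_0^3}{P^4N^2}.$$

(ii) For small $c_\delta$ we have $\Delta\ge P^3N^2$. Take $\beta=1$, $x^0=0$ and $f=\Delta F/(L^2PN^2)$. Its constant is at most $L$, its initial gap is at most $\Delta/L^2$, and the final gap is at least $\Delta/(L^2P)$. ∎

### B.2 Conventions for the proof of Proposition 1

We write $C$ for constants depending only on $h$. We write $P$ for powers $M^c$ whose exponent is **independent of $h$**. Both may grow from line to line, and $M$ is large enough that $C\le M$. An induction over the $h$ levels may therefore lose a factor $C$ per level, but never a factor $P$ per level. The symbol $\asymp$ hides absolute constants.

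*Blocks.* The root block is $O=[0,N]$. A block $I=[I^-,I^+]$ of level $\ell\ge1$ has length $|I|=M^\ell$. It is cut into $M$ equal children $I_1,\dots,I_M$, ordered from left to right, and neighbors share an endpoint. Blocks of length one are leaves.

*Norms.* Dots denote derivatives along a direction $u$. Put
$$s_I=x_{I^+}-x_{I^-},\qquad |u|_I^2=\sum_{J\subseteq I}\dot s_J^2,\qquad\|u\|_B^2=u_{-1}^2+u_0^2+|u|_O^2.$$
For $j\in I$, the difference $u_j-u_{I^-}$ is a sum of at most $Mh$ terms $\dot s_J$. Each index is an endpoint of at most $2(h+1)$ blocks. Hence
$$|u_j-u_{I^-}|\le P|u|_I,\qquad\|u\|_\infty\le P\|u\|_B,\qquad\|u\|_B\le C\|u\|_2\le P\sqrt N\|u\|_B.\tag{5}$$

*Cutoffs.* Fix a smooth convex $\vartheta$ with $\vartheta(q)=0$ for $q\le-\frac12$ and $\vartheta(q)=q$ for $q\ge\frac12$. Then $\psi(q)=\vartheta'(2q-\frac32)$ is $0$ for $q\le\frac12$ and $1$ for $q\ge1$.

In B.3–B.6, all points lie in the cube $\|x\|_\infty\le N^2$.

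### B.3 The nested maximum

We assign a *size* $R_I(x)$ to each block. Let $w_\ell$ be its value at $x=0$ on level $\ell$. For a leaf, $R_I=2+\vartheta(|s_I|-2)$.

For a block $I$ of level $\ell\ge1$, write $R_i=R_{I_i}$, $S_i=x_{I_i^-}-x_{I^-}$ and $W=24Mw_{\ell-1}$. Set
$$\nu^2=W^2+\sum_iR_i^2,\quad\sigma_i^2=\nu^2+S_i^2,\quad\tau_i^2=R_i^2+\frac{\sigma_i^2}{(12M)^2},\quad\rho_i=\Big(2-\frac iM\Big)(\sigma_i+\tau_i).$$
With $\zeta(q)=(1+8M(q-1))_+^M$, define $t>0$ and $R=R_I$ by
$$\sum_i\zeta(\rho_i/t)=1,\qquad R^2=\nu^2+t^2.$$
Write $q_i=\rho_i/t$ and $\zeta_i=\zeta(q_i)$, and call $i$ *active* if $\zeta_i>0$. Every $q_i$ is at most $1$, and an active one exceeds $1-\frac1{8M}$.

We have $\sigma_i\le\rho_i\le6\sigma_i$ and $t\le R\le2t$. It follows that $W\le w_\ell\le CM^\ell$, and that for active $i$,
$$\sigma_i\asymp R,\qquad\tau_i\asymp(R_i^2+R^2/M^2)^{1/2}.\tag{6}$$

Next we define weights. Put $p_O=1$ and
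$$\kappa_i=1+\zeta_i\Big(\frac{R_i^2}{R^2}+\frac1{M^2}\Big)^{-1/2},\quad\omega_i=\frac{\kappa_i}{\sum_l\kappa_l},\quad p_{I_i}=p_I\omega_i,\quad\lambda_I=\frac{Np_I}{|I|}.$$
Then $M\le\sum_i\kappa_i\le2M$ and $\sum_i\kappa_iR_i^2\le2R^2$. In particular, $\omega_i\ge\frac1{2M}$ and $\lambda_{I_i}/\lambda_I\in[\kappa_i/2,\kappa_i]$. For $J\subseteq I$ this gives
$$\lambda_I/C\le\lambda_J\le|I|\lambda_I,\qquad\sum_{J\subseteq I}\lambda_JR_J^2\le C\lambda_IR_I^2.\tag{7}$$

Finally, introduce the quadratic forms
$$a_I^2=R_I\ddot R_I+\dot R_I^2,\quad\mathcal A=\sum_I\lambda_Ia_I^2,\quad\mathcal M=\sum_I\lambda_I\dot s_I^2,\quad c_I=\sum_{J\subseteq I}\frac{\lambda_J}{\lambda_I}\big(a_J^2+|u|_J^2\big).$$
By (7), $\sum_I\lambda_I|u|_I^2\le C\mathcal M$.

**Lemma 3.**

*(a) $R_I$ is convex, $C^3$, and unchanged when a constant is added to all coordinates. It satisfies $R_I\ge|I|$, $R_I\ge|x_j-x_{I^-}|$ for $j\in I$, and $|\dot R_I|\le P|u|_I$.*

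*(b) On $U_n$, no $R_I$ or $\omega_i$ depends on any $x_j$ with $j>n$. Moreover, $R_I=w_\ell$ there if $I^-\ge n$.*

*(c) $\mathcal A\le Pa_O^2$ and $a_O^2\le P\mathcal M$. Consequently $\sum_I\lambda_Ic_I\le P\mathcal M$.*

*(d) The weights $\omega_i$ of a block $I$ satisfy*
$$|\dot\omega_i|\le\frac{P\min\{a_I,|u|_I\}}{R_I},\qquad|\ddot\omega_i|\le\frac{Pa_I^2}{R_I^2},\qquad R_I^2|\dddot\omega_i|+|D^3(R_I^2)[u]^3|\le P\|u\|_Bc_I.$$

*Proof.* Let $Z=\sum_i\zeta'(q_i)q_i$ and $\pi_i=\zeta'(q_i)/Z$. For $e\in[0,1]$ we have $e^M\le e^{M-1}\le2e^M+2^{1-M}$. Hence
$$4M^2\le Z\le24M^2,\qquad\zeta_i/3\le\pi_i\le4\zeta_i+2^{2-M},\qquad\sum_i\pi_i\le2.$$
Differentiating the equation for $t$ twice gives
$$\dot t=\sum_i\pi_i\dot\rho_i,\qquad\ddot t=\sum_i\pi_i\ddot\rho_i+\frac tZ\sum_i\zeta''(q_i)\dot q_i^2.\tag{8}$$

(a) We use induction on the level. Smoothness follows from the implicit function theorem. The functions $\nu,\sigma_i,\tau_i$ are Euclidean norms of vectors whose entries are affine, or convex and nonnegative. So they are convex, and by (8) so are $t$ and $R$.

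Translation invariance is clear. The lower bounds follow from $R\ge W$ and $R\ge\rho_i\ge|S_i|+R_i$. By (8),
$$\dot R^2\le C\sum_i\dot R_i^2+C\max_i\dot S_i^2\le C\sum_i\dot R_i^2+CM\sum_i\dot s_{I_i}^2.$$
Unrolling gives $\dot R_I^2\le CM|u|_I^2$.

(b) The claim is clear for leaves and for blocks with $I^+\le n$. Otherwise let $I_i$ be the first child with $I_i^+\ge n$. For $l>i$, induction gives $R_l=w_{\ell-1}$, and $|S_l-S_i|\le R_i+1$. Since $2\le w_{\ell-1}\le\sigma_i/(24M)$,
$$\sigma_l+\tau_l\le\Big(1+\frac1{12M}\Big)(\sigma_i+R_i+1)+w_{\ell-1}\le\Big(1+\frac1{6M}\Big)(\sigma_i+\tau_i).$$
So $\rho_l\le(1-\frac1{3M})\rho_i$, and $l$ is inactive. Thus $t$, $R$ and the weights are determined by $R_1,\dots,R_M$ and $S_1,\dots,S_i$. None of these depends on any $x_j$ with $j>n$. If $I^-\ge n$, then $i=1$ and $S_1=0$, so $R_I=w_\ell$.

(c) By (6) and the bounds on $\pi_i$,
$$\bar\kappa_i:=\frac{\partial(R^2)}{\partial(R_i^2)}=1+t\sum_l\pi_l\Big(2-\frac lM\Big)\Big(\frac1{\sigma_l}+\frac{\delta_{il}+(12M)^{-2}}{\tau_l}\Big)\asymp\kappa_i.$$
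The chain rule gives $R\ddot R=\sum_i\bar\kappa_iR_i\ddot R_i+\Theta$. Here $\Theta$ is $R$ times the Hessian form of $R$ as a function of the variables $(R_i,S_i)_i$. It satisfies
$$\sum_i(\dot R_i-R_i\dot R/R)^2\le\Theta\le P|u|_I^2.$$
The lower bound holds because $R$ is the Euclidean norm of $(W,R_1,\dots,R_M,t)$ and $t$ is convex in these variables. The upper bound follows from (6), (8) and (a).

Let $X_\ell=\sum\lambda_IR_I\ddot R_I$ and $Y_\ell=\sum\lambda_I\dot R_I^2$, summed over level $\ell$. Using $\kappa_i\le M+1$ and $\sum_i\kappa_iR_i^2\le2R^2$, we get
$$X_{\ell-1}\le CX_\ell,\qquad Y_{\ell-1}\le2(M+1)X_\ell+4Y_\ell,\qquad X_\ell\le CX_{\ell-1}+P\mathcal M.$$
The first two inequalities give $\mathcal A\le CMa_O^2$. The third, with $X_0\le C\mathcal M$ and $Y_h\le P\mathcal M$, gives $a_O^2\le P\mathcal M$.

(d) Note that $a_I^2=\sum_ia_{I_i}^2+t\ddot t+\dot t^2$. So the first two derivatives of $R_i^2/R^2$ are at most $Ca_I/R$ and $Ca_I^2/R^2$ in absolute value.

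By (8), both $\zeta''(q_i)\dot q_i^2$ and $\zeta'(q_i)\ddot\rho_i/t$ lie in $[0,Pa_I^2/R^2]$. Also $\zeta'(q_i)^2\le2\zeta''(q_i)$, and
$$\ddot\zeta_i=\zeta''(q_i)\dot q_i^2+\zeta'(q_i)(\ddot\rho_i-q_i\ddot t-2\dot q_i\dot t)/t.$$
Hence $|\dot\zeta_i|\le Pa_I/R$ and $|\ddot\zeta_i|\le Pa_I^2/R^2$. The same bounds follow for $\kappa_i$ and $\omega_i$.

For the remaining bounds, regard $R^2$ and $\omega_i$ as functions of the variables $R_l^2$ and $S_l$. Inactive pieces do not contribute to the first three derivatives. By (6) and $Z\ge4M^2$, each of these differentiations costs a factor $P/R^2$ if it is in $R_l^2$, and $P/R$ if it is in $S_l$. Along $u$,
$$|D(R_l^2)[u]|\le PR|u|_I,\qquad|\dot S_l|\le P|u|_I,\qquad0\le D^2(R_l^2)[u]^2\le2a_I^2,\qquad\ddot S_l=0.$$
This gives $|\dot\omega_i|\le P|u|_I/R$. As $R\ge1$ and $|u|_I\le\|u\|_B$, it also gives
$$|D^3(R^2)[u]^3|\le\sum_l\bar\kappa_l|D^3(R_l^2)[u]^3|+P\|u\|_B(a_I^2+|u|_I^2).$$
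For a leaf, the left side is at most $C|\dot s_I|^3$. Unrolling proves the bound for $R_I^2$. The same inequality holds for $R^2|\dddot\omega_i|$ with $P$ in place of $\bar\kappa_l$. We apply it once and use $\sum_lc_{I_l}\le2c_I$. ∎

### B.4 Curvature in individual coordinates

Let $\phi(y)=(1+y^2)^{(1+1/M)/2}$. For $|y|\le N^2$,
$$|\phi'|\le C,\qquad\frac1{M(1+|y|)}\le\phi''\le\frac C{1+|y|},\qquad|\phi'''|\le\frac C{1+|y|}.$$
With $\varphi_I=\phi(x_{I^-})+\phi(x_{I^+})$, define
$$\Phi=\sum_Ip_I\varphi_I,\qquad\mathcal D_I=Np_I\sum_{j\in\{I^-,I^+\}}\frac{u_j^2}{1+|x_j|},\qquad\mathcal D=\sum_I\mathcal D_I.$$

**Lemma 4.** *Up to an additive error of at most $P\sqrt{\mathcal A(\mathcal A+\mathcal M+\mathcal D)}$, the number $N\ddot\Phi$ lies between $\mathcal D/M$ and $C\mathcal D$. Moreover, $N|\dddot\Phi|\le P\|u\|_B(\mathcal M+\mathcal D)$.*

*Proof.* Let $\Phi_I=\sum_{J\subseteq I}(p_J/p_I)\varphi_J$, so that $\Phi_I=\varphi_I+\sum_i\omega_i\Phi_{I_i}$. Fix $I$ of level $\ell\ge1$ and write $m=I^-$. Each $\Phi_{I_i}$ is a weighted sum of values $\phi(x_j)$, $j\in I$, with total weight $2\ell$. Put
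$$e_i=\Phi_{I_i}-2\ell\phi(x_m),\qquad e_i'=\dot\Phi_{I_i}-2\ell\phi'(x_m)u_m.$$
We claim that
$$|e_i|\le CR_I,\qquad|e_i'|\le P|u|_I+C\min\Big\{1,\frac{R_I}{1+|x_m|}\Big\}|u_m|.\tag{9}$$
The first bound follows from Lemma 3(a). For the second, the terms of $\dot\Phi_{I_i}$ in which $\phi$ is differentiated are handled by (5) and
$$|\phi'(x_j)-\phi'(x_m)|\le C\min\{1,R_I/(1+|x_m|)\}.$$
Since $\sum_l\dot\omega_l=0$, the terms in which the weights of a block $J\subseteq I_i$ are differentiated sum to $(p_J/p_{I_i})\sum_l\dot\omega_le_l$, with $\omega_l$ and $e_l$ taken at $J$. By Lemma 3(d), this is at most $(p_J/p_{I_i})P|u|_I$ in absolute value. Summing over $J$ proves (9).

Using $\sum_i\omega_i=1$ again,
$$\ddot\Phi=\sum_Ip_I\Big(\ddot\varphi_I+\sum_i(2\dot\omega_ie_i'+\ddot\omega_ie_i)\Big).$$
After multiplication by $N$, the terms $\ddot\varphi_I$ contribute between $\mathcal D/M$ and $C\mathcal D$. For the other terms, use (9), Lemma 3(d), $\min\{1,z\}\le\sqrt z$ and $Np_I\le\lambda_IR_I$. Block $I$ contributes at most
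$$P\lambda_Ia_I(a_I+|u|_I)+P\sqrt{\lambda_Ia_I^2\,\mathcal D_I}.$$
The Cauchy–Schwarz inequality gives the first claim. The same expansion, applied to each $\Phi_I$, shows that $\sum_INp_I|\ddot\Phi_I|\le P(\mathcal M+\mathcal D)$.

Finally,
$$\dddot\Phi=\sum_Ip_I\Big(\dddot\varphi_I+\sum_i(3\dot\omega_i\ddot\Phi_{I_i}+3\ddot\omega_ie_i'+\dddot\omega_ie_i)\Big).$$
We have $|\dot\omega_i|\le P\|u\|_B\,\omega_i$ and $|e_i'|\le P\|u\|_B$. After multiplication by $N$, the four kinds of terms sum to at most $P\|u\|_B$ times $\mathcal D$, $\mathcal M+\mathcal D$, $\mathcal A$ and $\sum_I\lambda_Ic_I$, respectively. Lemma 3(c) finishes the proof. ∎

### B.5 Curvature in differences

We couple the endpoints of a block only when the coordinates from its right endpoint onward are not all close to zero. For a child $J=I_i$, with $W$ and $R_l$ taken at its parent $I$, define
$$\psi_J=\psi\left(\frac{2W^2\psi(x_{J^+}^2/W^2)+\sum_{l>i}R_l^2}{W^2+R_i^2}\right),\qquad E=\sum_{J\ne O}\lambda_J\psi_J^2s_J^2,\qquad\mathcal E=\sum_{J\ne O}\lambda_J\psi_J^2\dot s_J^2.$$

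**Lemma 5.**

*(a) $|\ddot E-2\mathcal E|\le\mathcal E+P(\mathcal A+\mathcal D)$ and $|\dddot E|\le P\|u\|_B(\mathcal M+\mathcal D)$.*

*(b) $\mathcal E\le\mathcal M\le P(\mathcal A+\mathcal D+\mathcal E)$.*

*Proof.* (a) Let $T^2=W^2+R_i^2$. Let $\mu_J=|u_{J^+}|$ if $|x_{J^+}|\le W$, and $\mu_J=0$ otherwise. Since $W\le CM|J|$, we have $\lambda_J\mu_J^2\le P\mathcal D_J$.

The derivatives of $\psi_J$ vanish unless the numerator is at most $T^2$. Hence
$$\dot\psi_J^2+|\ddot\psi_J|\le\frac{C(a_I^2+\mu_J^2)}{T^2},\qquad|\dot\psi_J|\le P\|u\|_B,\qquad|\dddot\psi_J|\le P\|u\|_B\frac{c_I+\mu_J^2}{T^2}.$$
Put $\gamma=\sqrt{\lambda_J}\,\psi_J$ and
$$\Sigma_J=\frac{a_I^2+\mu_J^2}{T^2}+\sum_{I'\supsetneq J}\frac{a_{I'}^2}{R_{I'}^2}.$$
Let $\Sigma_J'$ be the same expression with each $a^2$ replaced by the corresponding $c$. By (7), Lemma 3(c) and $R_J\le T$,
$$\sum_J\lambda_JR_J^2\Sigma_J\le P(\mathcal A+\mathcal D),\qquad\sum_J\lambda_JR_J^2\Sigma_J'\le P(\mathcal M+\mathcal D).\tag{10}$$

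The weight $\lambda_J$ is a product of at most $h$ factors $M\omega\ge\frac12$. So Lemma 3(d) gives $\dot\gamma^2+\gamma|\ddot\gamma|\le P\lambda_J\Sigma_J$. With $s=s_J$, the second derivative of $\gamma^2s^2$ is
$$2\gamma^2\dot s^2+8\gamma\dot\gamma s\dot s+2(\dot\gamma^2+\gamma\ddot\gamma)s^2.$$
Here $|8\gamma\dot\gamma s\dot s|\le\gamma^2\dot s^2+16\dot\gamma^2s^2$ and $|s|\le R_J$, so (10) proves the first claim.

The first three derivatives of $\gamma^2$ are bounded by $P\lambda_J$ times $\|u\|_B$, $\Sigma_J$ and $\|u\|_B\Sigma_J'$, respectively. So the third derivative of $\gamma^2s^2$ is bounded by $P\|u\|_B\lambda_J(R_J^2\Sigma_J'+\dot s^2)$, and (10) proves the second claim.

(b) The first inequality is clear. Call $J\ne O$ *good* in each of the following cases:

- $\psi_J=1$. Then $\lambda_J\dot s_J^2$ is a term of $\mathcal E$.
- $R_J\le W$ and $|x_{J^+}|\le W$. Then $|x_{J^-}|\le2W$, so $\lambda_J\dot s_J^2\le P\mathcal D_J$.
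- $J$ is a leaf and $R_J>W$. Then $R_J=|s_J|$ nearby, so $\dot s_J^2=a_J^2$.

If $J=I_i$ is not good, then it is not a leaf, $R_i>W$, and $\sum_{l>i}R_l^2<2R_i^2$. So the tail sums $\sum_{l\ge i}R_l^2$ grow by a factor of at least $\frac32$ at each such child. On the cube they lie between $1$ and $M^C$. Hence each block has at most $C\log M$ children that are not good.

Split any block $J$ repeatedly until all parts are good. There are at most $M(C\log M)^h\le M^2$ parts. By the Cauchy–Schwarz inequality and (7),
$$\lambda_J\dot s_J^2\le P\sum_{J'\subseteq J\text{ good}}\lambda_{J'}\dot s_{J'}^2.$$
Summing over $J$ counts each good block at most $h+1$ times. ∎

### B.6 Comparing the curvature at two points

Let $\mathcal H_x=u_{-1}^2+u_0^2+\mathcal M+\mathcal D$, evaluated at $x$. By (5) and (7),
$$\|u\|_B^2/C\le\mathcal H_x\le PN\|u\|_B^2.\tag{11}$$

**Lemma 6.** *For $x,y$ in the cube, $\mathcal H_y\le P(1+\|y-x\|_B)\mathcal H_x$.*

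*Proof.* Let $\Lambda=P(1+\|y-x\|_B)$ with $P$ large enough. Call $I$ *large* if $R_I(x)>\Lambda$, and *small* otherwise. Ancestors of large blocks are large.

By Lemma 3(a), a large block has $R_I\ge\Lambda/2$ on the segment $[x,y]$. By Lemma 3(d), each of its $\log\omega_i$ then changes by at most $1$ along the segment. So $p_I(y)\le Cp_I(x)$ if $I$ is large or is a maximal small block.

For a large block, the required bounds on its terms of $\mathcal M$ and $\mathcal D$ now follow from $1+|x_j|\le\Lambda(1+|y_j|)$.

Let $I$ be a maximal small block, so $|I|\le R_I(x)\le\Lambda$. For $J\subseteq I$, (7) gives
$$\lambda_J(y)\le|I|\lambda_I(y)\le C\Lambda\lambda_J(x).$$
For $j\in I$, Lemma 3(a) gives $1+|x_{I^-}|\le3\Lambda(1+|y_j|)$. With (5),
$$\sum_{J\subseteq I}\mathcal D_J(y)\le CNp_I(x)\max_{j\in I}\frac{u_j^2}{1+|y_j|}\le C\Lambda\,\mathcal D_I(x)+P\Lambda\,\lambda_I(x)|u|_I^2.$$
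Summing over these blocks completes the proof. ∎

### B.7 Proof of Proposition 1

**Step 1: a convex function on the cube.** By Lemmas 3–5, there is a power $K\ge100$ of $M$, with absolute exponent, such that
$$a_O^2\ge\frac{\mathcal A}K,\qquad N\ddot\Phi\ge\frac{\mathcal D}K-K\big(\mathcal A+\sqrt{\mathcal{AD}}+\sqrt{\mathcal{AE}}\big),\qquad\ddot E\ge\mathcal E-K(\mathcal A+\mathcal D).$$
For $b=C_1N$, with $C_1\ge3$ chosen below, define
$$g=\tfrac12R_O^2+K^{-7}N\Phi+K^{-10}E+(x_0-b)^2+x_{-1}^2.$$
The three positive contributions to $\ddot g$ from the bounds above add up to $\mathcal S=K^{-1}\mathcal A+K^{-8}\mathcal D+K^{-10}\mathcal E$. Each of the five negative contributions is at most $K^{-1/2}\mathcal S$ in absolute value, so $\ddot g\ge\mathcal S/2+2u_0^2+2u_{-1}^2$. Lemmas 3–5 now give
$$\mathcal H_x/P\le\ddot g\le P\mathcal H_x,\qquad|\dddot g|\le P\|u\|_B\,\ddot g.\tag{12}$$

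At $\hat x=(0,b,\dots,b)$ we have $R_O=w_h$ and $E=0$. Thus $g(\hat x)\le CNb$ with $C$ independent of $C_1$. Choose $C_1$ so that $g(\hat x)\le b^2/6$. On the other hand, if $x_N=0$ then $R_O\ge|x_0|$, and so
$$g(x)\ge\tfrac12x_0^2+(x_0-b)^2\ge b^2/3.\tag{13}$$

On $U_n$, Lemma 3(b) shows that $\psi_J=0$ whenever $J^+\ge n$. Hence $R_O$, $E$ and all $p_I$ are independent there of each $x_j$ with $j>n$. Since $\phi$ is even, $g$ has property (b).

**Step 2: extension to the whole space.** Let $r=2\|\hat x\|_2$, so $N^{3/2}\le r\le CN^{3/2}$. For large $M$, the Euclidean ball of radius $4r$ about the origin lies in the cube. We have
$$R_O\le w_h+P\|x\|_2,\qquad E\le CR_O^2,\qquad\Phi\le C(1+\|x\|_\infty).$$
So $0\le g\le\Gamma r^2$ on this ball for some $1\le\Gamma\le P$. By convexity, $\|\nabla g\|_2\le\Gamma r$ on the ball of radius $3r$. There we define
$$q=\frac{\|x\|_2^2}{r^2}-1-\frac g{\Gamma r^2},\qquad F_1=g+\Gamma r^2\vartheta(q).$$
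Then $F_1\ge g$, with equality for $\|x\|_2\le r/2$. For $\|x\|_2\ge2r$ we have $F_1=\Gamma(\|x\|_2^2-r^2)$, and we extend $F_1$ by this formula.

Let $\alpha=1-\vartheta'(q)$, which vanishes for $\|x\|_2\ge2r$. Then
$$\nabla^2F_1=\alpha\nabla^2g+\mathbf G,\qquad\mathbf G=2\Gamma(1-\alpha)\mathbf I+\Gamma r^2\vartheta''(q)\nabla q\nabla q^\top.$$
By (11) and (12),
$$\|u\|_B^2/P\le\ddot F_1\le PN\|u\|_B^2.\tag{14}$$

On the ball of radius $3r$ we have $\|\nabla q\|_2\le7/r$ and $|\nabla^2q[u,v]|\le PN\|u\|_B\|v\|_B/r^2$. With (5) and $r\ge N^{3/2}$, these give
$$|\dot\alpha|\le P\|u\|_B/N,\qquad|\langle\dot{\mathbf G}v,v\rangle|\le P\|u\|_B\|v\|_B^2.$$
The factor $1/N$ cancels the factor $N$ in (11). So (12), (14) and Lemma 6 yield, in the local norms of $F_1$,
$$|\dddot F_1|\le P\|u\|_x^3,\qquad\nabla^2F_1(y)\preceq P(1+\|y-x\|_x)\nabla^2F_1(x).\tag{15}$$
For the second inequality, use $\alpha(y)\le\alpha(x)+P\|y-x\|_B/N$. Lemma 6 is then needed only when $\alpha(x)$ and $\alpha(y)$ are both positive, in which case both points lie in the cube.

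We now use Theorem 5.1.7 of Nesterov (2018). It states that if $|\dddot F_1|\le2\Lambda\|u\|_x^3$ everywhere and $\epsilon=\Lambda\|y-x\|_x<1$, then
$$(1-\epsilon)^2\nabla^2F_1(x)\preceq\nabla^2F_1(y)\preceq(1-\epsilon)^{-2}\nabla^2F_1(x).$$
With $\Lambda=P$, this proves (1) with constant $6P$ when $\epsilon\le\frac12$. When $\epsilon>\frac12$, (1) follows with a larger $P$ from the second part of (15) and $\nabla^2F_1\succ0$. Thus $F_1$ is $P$-semi-strongly self-concordant.

**Step 3: flattening at the starting point.** Let $\bar x=(6r,0,\dots,0)$ and
$$V=(1-\beta)\Gamma r^2\,\vartheta\big(1-\|x-\bar x\|_2^2/r^2\big),\qquad F=F_1+V.$$
The function $V$ is nonnegative and supported in the ball $\mathcal B$ of radius $2r$ about $\bar x$. Its Hessian is $(P/r)$-Lipschitz in the Euclidean norm. On $\mathcal B$ we have $\nabla^2F\succeq2\beta\Gamma\mathbf I$, with equality at $\bar x$. We verify (1) in two cases.

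- If $x\notin\mathcal B$, then $\nabla^2F(x)=\nabla^2F_1(x)\succeq\mathbf I/(PN)$. So $V$ adds at most $PN^{3/2}/r\le P$ to the constant.
- If $x\in\mathcal B$, then $\nabla^2F_1(y)=\nabla^2F_1(x)$ unless $\|y-x\|_2\ge2r$. By (14), $\|\nabla^2F(y)-\nabla^2F(x)\|_2\le PN\|y-x\|_2/r$ for every $y$. This gives the constant $P\beta^{-3/2}N^{-1/2}$.

This proves (a). Property (b) is inherited from $g$, since $\|x\|_2$ and $\|x-\bar x\|_2$ are even in each of $x_1,\dots,x_N$.

For $\|x\|_2\ge2r$ we have $F\ge3\Gamma r^2\ge b^2$. Elsewhere $F\ge g$, and $F(\hat x)=g(\hat x)\le b^2/6$. So (13) gives (c), and $\|x^*\|_2\le2r$. Finally,
$$\|\bar x-x^*\|_{\bar x}\le8r\sqrt{2\beta\Gamma},\qquad F(0)-F^*\le g(0)\le CN^2,$$
which is (d). ∎
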